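# Estimating Total Variation Distance without Learning a Classifier: A Square-Root Law for Log-Concave Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data are often audited by training a classifier to separate them from real data and converting its accuracy into a total variation (TV) distance. In this paper, we show that the distance can be estimated long before a useful classifier can be learned. Take any $d$-dimensional natural exponential family with a known log-concave carrier, and $n$ samples from each of two unknown members. We prove that the minimax error for their TV distance is of order $\min\{1,d^{1/4}/\sqrt n\}$. In contrast, the estimate given by the accuracy of any learned classifier has worst-case error at least of order $\min\{1,\sqrt{d/n}\}$. Both results hold in every such family, with universal constants and with no condition on margins, smoothness or the parameters. The upper bound extends to the Bayes risk at every prior, so all bounded $f$-divergences can be estimated consistently once $n\gg\sqrt d$.

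## 1 Introduction

The TV distance between real and synthetic data bounds how much the probability of any event can change when one replaces the other. Tao, Xu, Wang, Suh and Cheng [1] estimate it by $1-2R(\widehat f)$, where $R(\widehat f)$ is the risk of a trained classifier. For two Gaussians and $d$ features, they obtain the rate $(d\log n/n)^{(\gamma+1)/(\gamma+2)}$ under a low-noise condition with exponent $\gamma$. They also identify the appropriate classifiers for exponential families, and leave other divergences to future work.

Such a guarantee is informative only when $n$ exceeds $d$. An auditor, however, needs one number rather than a decision rule. We therefore ask how many samples that number requires in an exponential family, and whether classification is an optimal way to obtain it.

We answer both questions for every family with a log-concave carrier. For $\varepsilon$ below a universal constant:

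- estimating the TV distance to error $\varepsilon$ takes $\Theta(\sqrt d/\varepsilon^2)$ samples (Theorem 3.6);
- reading it from the accuracy of a classifier takes $\Omega(d/\varepsilon^2)$ samples (Theorem 2.1).

For a Gaussian location family, the TV distance is a function of a Euclidean norm, which explains the square root. For a general carrier, it depends on the whole law of the log-likelihood ratio, and hence on a direction that cannot be learned when $n\ll d$. The covariances of the two distributions are unknown as well. Our main observation is that this law depends on the direction only through a seminorm in which random noise is very small (Lemma 3.3). We apply this on each level set of a preliminary discriminator, and so recover the part of the distance that the discriminator misses.

### 1.1 Related Work

**Distance and functional estimation.** Bhattacharyya et al. [2] estimate TV distances between structured distributions by learning them first. Koltchinskii and Wahl [3] estimate smooth functionals in log-concave location families when $d$ is smaller than $n$. Square-root sample sizes are known for the norm of a Gaussian mean [4], and Kong and Valiant [5] obtain them for the optimal error of a logistic model with isotropic Gaussian covariates. To our knowledge, no bound sublinear in $d$ was known for general log-concave carriers. Some condition on the carrier is necessary: distributions on $d+1$ points form an exponential family that requires $\Omega(d/\log d)$ samples [6]. Classifier accuracy is optimal for several *testing* problems [7], in contrast with Theorem 2.1.

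**Log-concave measures.** Most marginals of an isotropic log-concave measure are nearly Gaussian [8], but we must handle all marginals. We use Stein kernels built from a spectral gap, as in [9]; kernels with polylogarithmic moment bounds appear in [10, 11]. The Gaussian mean of our seminorm is a gradient complexity in the sense of Eldan [12]. Lemma 3.1 is related to central limit theorems for Fisher information [13, 14]. The Poincaré constant in (F1) below has recently been shown to be bounded [15], but the earlier logarithmic bound suffices here.

### 1.2 Preliminaries

We write $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $C,c$ denote positive universal constants, and $K$ denotes a quantity of the form $C\log^C(ed)$. All three may change from line to line. A random vector is *isotropic* if it has mean zero and identity covariance, and $G$ is a standard Gaussian vector.

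**Model.** Let $h:\mathbb R^d\to[0,\infty)$ be a known log-concave function such that $\Theta=\{\theta:0<\int e^{\theta\cdot x}h(x)\,dx<\infty\}$ is nonempty. For $\theta\in\Theta$, let $P_\theta$ have density $h(x)e^{\theta\cdot x-A(\theta)}$. We observe $n$ independent draws from each of $\mathbb P=P_{\theta_1}$ and $\mathbb Q=P_{\theta_2}$. Their means are $\mu_P,\mu_Q$ and their covariances are $\Sigma_P,\Sigma_Q$.

Examples include Gaussian location families truncated to any convex set, products of Gamma laws with known shapes at least one, and $p\times p$ Wishart laws with known degrees of freedom at least $p+1$. By sufficiency, the model also covers any exponential family whose sufficient statistic has a log-concave density.

**Known results.** Log-concavity is preserved by products, affine images, convolution and conditioning on affine subspaces. Unless stated otherwise, $X$ below is isotropic in $\mathbb R^d$ with log-concave density $p$.

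- **(F1)** $\operatorname{Var}g(X)\le\kappa\,\mathbb E|\nabla g(X)|^2$ for locally Lipschitz $g$, with $\kappa=C\log(ed)$ [16].
- **(F2)** For any log-concave $X$ and seminorm $N$, $(\mathbb EN(X)^4)^{1/4}\le C\,\mathbb EN(X)$ (Borell's lemma [17]).
- **(F3)** $\mathbb Ee^{c|X|}\le e^{C\sqrt d}$ (the integrated form of Paouris's inequality [17]).
- **(F4)** $p(z)\ge e^{-Cd}\sup p$ for $|z|\le c$. If $d\le2$, then $p(x)\le Ce^{-c|x|}$ [17, 18].
- **(F5)** The form $\mathbb E[\nabla f(X)\cdot\nabla g(X)]$ generates a self-adjoint Markov semigroup $(\mathcal T_t)$ that does not increase Lipschitz constants [19].
- **(F6)** If three independent real variables have densities with total variations $v_1,v_2,v_3$, their sum has Fisher information at most $(v_1v_2+v_1v_3+v_2v_3)/2$ [20, Proposition 4.1].
- **(F7)** If $d_1\times d_2$ matrices $M_i$ satisfy $\sum M_iM_i^T\preceq vI$ and $\sum M_i^TM_i\preceq vI$, then $\mathbb E\|\sum G_iM_i\|_{\rm op}\le\sqrt{2v\log(d_1+d_2)}$ [21, Theorem 4.1.1].

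## 2 Beyond Discriminative Estimation

### 2.1 A Lower Bound for Every Classifier

A classifier $f:\mathbb R^d\to\{0,1\}$ has risk $R(f)=\frac12\mathbb P(f=0)+\frac12\mathbb Q(f=1)$, and always $1-2R(f)\le\mathrm{TV}(\mathbb P,\mathbb Q)$. Our first result bounds the gap from below, even when $\mathbb P$ is known.

**Theorem 2.1.** *For every log-concave $h$, every $\theta_1\in\Theta$ and every classifier $\widehat f$ computed from the samples,*
$$\sup_{\theta_2\in\Theta}\mathbb E\big[\mathrm{TV}(\mathbb P,\mathbb Q)-(1-2R(\widehat f))\big]\ge c\min\{1,\sqrt{d/n}\}.$$
*Moreover, some $\theta_2$ satisfies both $\mathrm{TV}(\mathbb P,\mathbb Q)\ge c$ and $\mathbb E[1-2R(\widehat f)]\le C\sqrt{(n+\log d)/d}$.*

Thus, when $n=o(d)$, every classifier is asymptotically no better than guessing on some well-separated pair. A hold-out estimate of $R(\widehat f)$ is conditionally unbiased, so it inherits this bias.

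### 2.2 Framing the Bayes Risk as a Crossing of Two Curves

For $\pi\in(0,1)$, the Bayes risk is $R_\pi=\int\min\{\pi\mathbb P(x),(1-\pi)\mathbb Q(x)\}\,dx$, so that $\mathrm{TV}=1-2R_{1/2}$. Put
$$\Delta=\theta_2-\theta_1,\qquad J_P=\mathrm{KL}(\mathbb P\|\mathbb Q),\qquad J_Q=\mathrm{KL}(\mathbb Q\|\mathbb P),\qquad J=J_P+J_Q=\Delta\cdot(\mu_Q-\mu_P).$$
The log-likelihood ratio is
$$L(x)=\log\frac{\mathbb Q(x)}{\mathbb P(x)}=\Delta\cdot(x-\mu_P)-J_P=\Delta\cdot(x-\mu_Q)+J_Q.$$
With $\psi(l)=\min\{1,e^l\}$, define the nonincreasing functions
$$b_P(t)=\mathbb E_{\mathbb P}\,\psi\big(\Delta\cdot(X-\mu_P)-t\big),\qquad b_Q(s)=\mathbb E_{\mathbb Q}\,\psi\big(-\Delta\cdot(X-\mu_Q)-s\big).$$
Let $\beta=\log\frac{\pi}{1-\pi}$, $t^\star=J_P+\beta$ and $s^\star=J_Q-\beta$. Then $t^\star+s^\star=J$ and
$$R_\pi=\pi b_P(t^\star)=(1-\pi)b_Q(s^\star)=\sup_t\min\{\pi b_P(t),(1-\pi)b_Q(J-t)\}.\tag{1}$$
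The last equality follows from monotonicity. This balance is the one behind Bennett's acceptance-ratio method [22]. It reduces our task to estimating $J$ and the centered law of $\Delta\cdot X$ under each distribution.

## 3 Optimal Estimation of Total Variation Distance

### 3.1 Two Unbiased Statistics

Let $S$ be the sum of $m$ independent draws from $P_\theta$, which has covariance $\Sigma$. We use two classical statistics:
$$\widehat\theta=-\nabla\log h^{*m}(S),\qquad \widehat P(x)=\frac{h(x)\,h^{*(m-1)}(S-x)}{h^{*m}(S)},\tag{2}$$
where $*$ denotes convolution. The second is the conditional density of one draw given $S$. It is log-concave with mean $S/m$, and we denote its covariance by $\widehat\Sigma$. Below, $C_0$ is a sufficiently large universal constant.

**Lemma 3.1.** *If $m\ge C_0\sqrt d$, then $Z=\Sigma^{1/2}(\widehat\theta-\theta)$ satisfies*
$$\mathbb EZ=0,\qquad \mathbb EZZ^T\preceq\frac Cm I,\qquad \mathbb EN(Z)\le\frac K{\sqrt m}\,\mathbb EN(G)\quad\text{for every seminorm }N.$$

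**Lemma 3.2.** *If $m\ge4C_0\sqrt d$, then $\widetilde\Sigma=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$ satisfies $\mathbb E\widetilde\Sigma\preceq I$ and $\mathbb E\|\widetilde\Sigma-I\|_F^2\le Kd/m$.*

These lemmas let us work with a known log-concave measure and noisy observations of an unknown direction. The noise can be much longer than the direction itself.

### 3.2 Estimating the Law of a Linear Score

We compare the laws of real variables in the stop-loss distance
$$\mathrm{SL}(W,W')=\sup_t|\mathbb E(W-t)_+-\mathbb E(W'-t)_+|.$$
Let $X\sim\nu$ be isotropic and log-concave, and let $\eta\in(0,1]$. Let $\zeta\sim N(0,1)$, and let $w$ have a fixed smooth even density supported in $[-1,1]$, with $X,\zeta,w$ independent. For $|a|\le1$, put
$$F_t(a)=\mathbb E\big(a\cdot X+\sqrt{1-|a|^2}\,\zeta+\eta w-t\big)_+,$$
and define the seminorms
$$N_\nu(z)=\sup_{|a|<1,\ t\in\mathbb R}|z\cdot\nabla F_t(a)|,\qquad \|z\|_\nu=\inf_{z'}\{N_\nu(z-z')+|z'|\}\le|z|.$$

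**Lemma 3.3.** *We have $\mathbb E\|G\|_\nu\le K\eta^{-3/2}$, and for all $a,b\in\mathbb R^d$,*
$$\mathrm{SL}(a\cdot X,b\cdot X)\le C\Big(\|a-b\|_\nu+\big||a|-|b|\big|+\eta^2|a|\Big).$$

For fixed $\eta$, noise of Euclidean length $\sqrt d$ therefore has only polylogarithmic size in $\|\cdot\|_\nu$. It remains to estimate the length of the direction and to keep the term $\eta^2|a|$ small. We achieve the latter by conditioning on a preliminary score.

Suppose that $\nu$ is known and that we observe $y_j=v+\xi_j$ for $j=0,1,2$. Fix $\eta=d^{-1/8}$. Let $U=y_0\cdot X/|y_0|$, or $U=X_1$ if $y_0=0$. Given $U=u$, write $X=m_u+B_uX_u$, where $B_u$ is a $d\times(d-1)$ matrix and $X_u\sim\nu_u$ is isotropic and log-concave. Define
$$\widehat r_u=\big(B_u^Ty_1\cdot B_u^Ty_2\big)_+^{1/2},\qquad \widehat a_u\in\arg\min_a\Big\{\|a-B_u^Ty_1\|_{\nu_u}+\big||a|-\widehat r_u\big|\Big\}.$$
The objective is measurable, and is continuous and coercive in $a$, so a measurable minimizer exists. We estimate the law of $v\cdot X$ by the law, given the observations, of
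$$\widehat W=y_1\cdot m_U+\widehat a_U\cdot X_U.\tag{3}$$
When $d=1$, the last term is absent.

**Lemma 3.4.** *Let the $\xi_j$ be i.i.d. and centered, with covariance $\Gamma$. Suppose $\xi_1=\xi'+\xi''$, where $\mathbb EN(\xi')\le\lambda\,\mathbb EN(G)$ for every seminorm $N$. Then, for every $v\in\mathbb R^d$,*
$$\mathbb E\,\mathrm{SL}(\widehat W,v\cdot X)\le C\|\Gamma\|_F^{1/2}+C\,\mathbb E|\xi''|+Kd^{3/16}\lambda.$$

### 3.3 The Estimator and Its Minimax Rate

Let $\varepsilon_n=d^{1/4}/\sqrt n$ and $m=\lfloor n/4\rfloor$. If $m<4C_0\sqrt d$, set $\widehat R_\pi=0$. Otherwise, take four disjoint batches of size $m$ from each sample, numbered $0$ to $3$, and proceed as follows.

1. For $j=0,1,2$, compute $\widehat\Delta_j=\widehat\theta_2-\widehat\theta_1$ from batch $j$ using (2).
2. From batch $3$, compute the sample means $\widehat\mu_P,\widehat\mu_Q$ and the estimate $\widehat P$ of $\mathbb P$. Put $\widehat J=\widehat\Delta_1\cdot(\widehat\mu_Q-\widehat\mu_P)$.
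3. Let $\nu$ be the image of $\widehat P$ under $x\mapsto\widehat\Sigma^{-1/2}(x-\widehat\mu_P)$. Put $y_j=\widehat\Sigma^{1/2}\widehat\Delta_j$, form $\widehat W$ by (3), and set
$$\widehat b_P(t)=\begin{cases}\mathbb E_\nu\,\psi(\widehat W-t),&t\le d^{1/4},\\ \mathbb E_\nu\,\psi(y_0\cdot X-t),&t>d^{1/4}.\end{cases}$$
4. Define $\widehat b_Q$ by exchanging the two samples, and return
$$\widehat R_\pi=\sup_t\min\{\pi\widehat b_P(t),(1-\pi)\widehat b_Q(\widehat J-t)\},\qquad \widehat{\mathrm{TV}}=1-2\widehat R_{1/2}.$$

The second case in step 3 reflects the separation effect observed in [1]: when the threshold is far from the mean, the preliminary score needs no correction.

**Lemma 3.5.** *If $m\ge4C_0\sqrt d$, then $\mathbb E|\widehat J-J|\le C(1+J)\varepsilon_n$, and for every $t_0\in\mathbb R$,*
$$\mathbb E\sup_{t\ge t_0}|\widehat b_P(t)-b_P(t)|\le C\varepsilon_n\big(1+(J_P-2t_0)_+\big).$$
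*The same bound holds with $Q$ in place of $P$.*

This one-sided control is enough for (1), and gives our main result.

**Theorem 3.6.** *There are universal constants $c,C>0$ such that, for all $n,d\ge1$, every log-concave $h$ and every $\pi\in(0,1)$,*
$$\sup_{\theta_1,\theta_2\in\Theta}\mathbb E|\widehat R_\pi-R_\pi|\le C\min\Big\{1,\frac{d^{1/4}}{\sqrt n}\Big\}.$$
*In particular, $\widehat{\mathrm{TV}}$ attains this rate. Conversely, for every such $h$, every $\theta_1\in\Theta$ and every estimator $\widetilde{\mathrm{TV}}$,*
$$\sup_{\theta_2\in\Theta}\mathbb E\big|\widetilde{\mathrm{TV}}-\mathrm{TV}(\mathbb P,\mathbb Q)\big|\ge c\min\Big\{1,\frac{d^{1/4}}{\sqrt n}\Big\}.$$

Hence all log-concave families of a given dimension are equally difficult to audit, up to universal constants. Knowing one of the two distributions exactly does not improve the rate.

### 3.4 Extension to Other Divergences

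The function $\pi\mapsto R_\pi$ is equivalent to the precision–recall curve of [23]. It also determines every $f$-divergence through
$$D_f=\int_0^1\big(\min\{\pi,1-\pi\}-R_\pi\big)\,\gamma_f(d\pi),$$
where the nonnegative measure $\gamma_f$ depends only on $f$ [24]. The divergence is bounded exactly when $\min\{\pi,1-\pi\}$ is $\gamma_f$-integrable. Let $\widehat D_f$ be obtained by substituting $\widehat R_\pi$ for $R_\pi$.

**Theorem 3.7.** *For every bounded $f$-divergence,*
$$\mathbb E|\widehat D_f-D_f|\le\int_0^1\min\{\pi,1-\pi,C\varepsilon_n\}\,\gamma_f(d\pi).$$
*This tends to zero as $n/\sqrt d\to\infty$, uniformly in $h,\theta_1,\theta_2$.*

For the Jensen–Shannon divergence, $\gamma_f(d\pi)=d\pi/(2\pi(1-\pi))$, and the error is $O(\varepsilon_n\log(2+1/\varepsilon_n))$.

## 4 Conclusion

We have determined the minimax rate for TV distance in every log-concave exponential family. In its dependence on dimension, the sample size needed to estimate the Bayes risk is at most the square root of that needed to attain it with a classifier.

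The result is statistical: the carrier must be known, the constants are large, and we do not claim a polynomial-time implementation. Gaussians with unknown, unequal covariances lie outside the model, because their sufficient statistic $(x,xx^T)$ has no log-concave density. Efficient algorithms and nonlinear sufficient statistics are natural next questions.

## References

[1] L. Tao, S. Xu, C.-H. Wang, N. Suh, G. Cheng. Discriminative estimation of total variation distance: a fidelity auditor for generative data. arXiv:2405.15337.

[2] A. Bhattacharyya, S. Gayen, K. Meel, N. Vinodchandran. Efficient distance approximation for structured high-dimensional distributions via learning. NeurIPS, 2020.

[3] V. Koltchinskii, M. Wahl. Functional estimation in log-concave location families. *High Dimensional Probability IX*, 2023.

[4] O. Collier, L. Comminges, A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 2017.

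[5] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[6] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.

[7] P. Gerber, Y. Han, Y. Polyanskiy. Minimax optimal testing by classification. COLT, 2023.

[8] B. Klartag. A central limit theorem for convex sets. *Invent. Math.*, 2007.

[9] T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.

[10] X. Fang, Y. Koike. Sharp high-dimensional central limit theorems for log-concave distributions. arXiv:2207.14536.

[11] D. Mikulincer, Y. Shenfeld. The Brownian transport map. *Probab. Theory Related Fields*, 2024.

[12] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 2018.

[13] O. Johnson, A. Barron. Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields*, 2004.

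[14] C. Deng, L. Wang, L. Xu. Quantitative bounds for high dimensional entropic CLT. arXiv:2604.05861.

[15] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474. See also arXiv:2610.01447 and arXiv:2610.07728.

[16] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[17] S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

[18] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[19] L. Ambrosio, G. Savaré, L. Zambotti. Existence and stability for Fokker–Planck equations with log-concave reference measure. *Probab. Theory Related Fields*, 2009.

[20] S. Bobkov, G. Chistyakov, F. Götze. Fisher information and the central limit theorem. arXiv:1204.6650.

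[21] J. Tropp. *An Introduction to Matrix Concentration Inequalities*. Found. Trends Mach. Learn., 2015.

[22] C. Bennett. Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.*, 1976.

[23] M. Sajjadi, O. Bachem, M. Lucic, O. Bousquet, S. Gelly. Assessing generative models via precision and recall. NeurIPS, 2018.

[24] F. Liese, I. Vajda. On divergences and informations in statistics and information theory. *IEEE Trans. Inform. Theory*, 2006.

[25] R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

[26] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

## A Proof of Lemmas

### A.1 Auxiliary Lemmas

For a matrix $B$, a vector $z$ and a seminorm $N$,
$$\mathbb EN(BG)\le\|B\|_{\rm op}\,\mathbb EN(G),\qquad N(z)\le C|z|\,\mathbb EN(G).\tag{4}$$
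The first inequality is Jensen's, since $\|B\|_{\rm op}G$ is distributed as $BG$ plus an independent centered vector. The second is the case of a single column. In Lemmas A.1 and A.2, $X$ is isotropic and log-concave.

**Lemma A.1.** *There is a random matrix $\tau=\tau(X)$ with $\mathbb E\tau=I$ and $\mathbb E\|\tau\|_{\rm op}^4\le K$ such that*
$$\mathbb E[Xg(X)]=\mathbb E[\tau\nabla g(X)]\tag{5}$$
*for all smooth $g$ with polynomially growing gradient. Moreover, $\mathbb EN(X)\le K\,\mathbb EN(G)$ for every seminorm $N$.*

The last assertion also follows from [25] and (F1).

*Proof.* Let $H_t$ have rows $\nabla\mathcal T_tx_i$. Applying (F5) to linear functions gives $\|H_t\|_{\rm op}\le1$. By (F1) and the spectral theorem, $\mathbb E\|H_t\|_F^2\le de^{-2t/\kappa}$. Hence $\tau=\int_0^\infty H_t\,dt$ satisfies
$$(\mathbb E\|\tau\|_{\rm op}^4)^{1/4}\le\int_0^\infty\min\{1,de^{-2t/\kappa}\}^{1/4}dt\le K.$$
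Integrating $\frac d{dt}\mathbb E[g\,\mathcal T_tx_i]=-\mathbb E[\nabla\mathcal T_tx_i\cdot\nabla g]$ over $t\ge0$ gives (5). Linear $g$ gives $\mathbb E\tau=I$.

The function $\Phi(x)=\mathbb EN(x+G)$ is smooth and convex, and $\Phi\ge N$. Gaussian integration by parts gives $\operatorname{tr}\nabla^2\Phi(x)=\mathbb E[G\cdot\nabla N(x+G)]\le\mathbb EN(G)$. Therefore
$$\mathbb EN(X)\le\Phi(0)+\mathbb E[X\cdot\nabla\Phi(X)]=\Phi(0)+\mathbb E\operatorname{tr}(\tau\nabla^2\Phi(X))\le(1+\mathbb E\|\tau\|_{\rm op})\,\mathbb EN(G).\qquad\square$$

**Lemma A.2.** *If $|e|=1$ and $U=e\cdot X$ has density $p_U$, then for almost every $u$,*
$$p_U(u)\big(1+\|\mathbb E[XX^T\mid U=u]\|_{\rm op}\big)\le Ce^{-c|u|}.\tag{6}$$
*Moreover, away from $(a,t)=(0,0)$, the function $b(a,t)=\mathbb E\psi(a\cdot X-t)$ satisfies*
$$|\nabla_ab|+|\partial_tb|\le\frac C{1+|a|+|t|}.\tag{7}$$

*Proof.* For a unit vector $e'\perp e$, apply (F4) to $(U,e'\cdot X)$. This gives $p_U(u)\,\mathbb E[1+U^2+(e'\cdot X)^2\mid U=u]\le Ce^{-c|u|}$, which implies (6).

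Let $E$ be an independent standard exponential variable, so that $b(a,t)=\Pr(a\cdot X+E\ge t)$. If $q$ is the density of $a\cdot X+E$, then
$$\partial_tb=-q(t),\qquad \nabla_ab=q(t)\,\mathbb E[X\mid a\cdot X+E=t].$$
Apply (6) to the isotropic vector $(X,E-1)$. With $\rho=\sqrt{1+|a|^2}$, both derivatives are bounded by $C\rho^{-1}e^{-c|t-1|/\rho}\le C/(\rho+|t|)$. $\square$

**Lemma A.3.** *The matrix $V=\Sigma_P^{1/2}\Sigma_Q^{-1/2}$ can be written as $V'+V''$ with $\|V'\|_{\rm op}\le C$ and $\|V''\|_F\le CJ_P$. Moreover,*
$$|\Sigma_Q^{-1/2}(\mu_P-\mu_Q)|+|\Sigma_P^{1/2}\Delta|\le C(1+J_P).$$
*The same statements hold with $P$ and $Q$ exchanged.*

*Proof.* Put $X'=\Sigma_Q^{-1/2}(X-\mu_Q)$, $u=\mathbb E_{\mathbb P}X'$ and $M=\mathbb E_{\mathbb P}X'X'^T=V^TV+uu^T$. For an orthogonal projection $\Pi$ of rank $r$, the Donsker–Varadhan inequality and (F3) give
$$c\,\mathbb E_{\mathbb P}|\Pi X'|\le J_P+\log\mathbb E_{\mathbb Q}e^{c|\Pi X'|}\le J_P+C\sqrt r.$$
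By (F2), $\operatorname{tr}(\Pi M)\le C_1(r+J_P^2)$ for a universal $C_1$. Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue above $C_1$. Then $\operatorname{tr}(M-C_1I)_+\le C_1J_P^2$. This bounds $|u|$, and capping the singular values of $V$ at $\sqrt{C_1}$ gives the decomposition.

Finally, $\mathbb E_{\mathbb P}L_+\le\mathbb E_{\mathbb P}e^L=1$, so $\mathbb E_{\mathbb P}|L|\le J_P+2$. By (F2), $|\Sigma_P^{1/2}\Delta|^2=\operatorname{Var}_{\mathbb P}L\le C(1+J_P)^2$. $\square$

### A.2 Proof of Lemma 3.1

The density of $S$ is proportional to $h^{*m}(s)e^{\theta\cdot s}$. After standardization, $Z$ is therefore the score $-\nabla\log p^{*m}(S)$ of a sum of $m$ vectors with isotropic log-concave density $p$.

Call $W\in L^2$ a *weight* for $S$ if $\mathbb E[Wg(S)]=\mathbb E\nabla g(S)$ for all smooth compactly supported $g$. In that case $Z=\mathbb E[W\mid S]$, and letting $g\to1$ gives $\mathbb EZ=0$. By Jensen's inequality, it suffices to construct a weight satisfying the two remaining bounds. The same argument shows that $Z$ is itself a weight.

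**Step 1: A crude weight from three summands.** By (F4) and log-concavity, $p((1-s)y+sz)\ge e^{-Cds}p(y)$ for $|z|\le c$ and $0<s<1$. Taking $z=0$ and $z=ce_i$, and substituting $x=(1-s)y$, gives
$$\int\min\{p(x),p(x+cse_i)\}\,dx\ge(1-s)^de^{-Cds}.$$
Hence $\|p(\cdot+se_i)-p\|_1\le Cds$ for small $s$. By Fatou's lemma, the conditional density of the $i$th coordinate given the others has expected total variation at most $Cd$.

Now take three summands and condition on all their coordinates except the $i$th. Let $W_{0,i}$ be the conditional score of the sum of their $i$th coordinates. By (F6) and independence, $\mathbb EW_{0,i}^2\le Cd^2$. Thus $W_0=(W_{0,i})_{i\le d}$ is a weight for $S$ with $\mathbb E|W_0|^2\le Cd^3$. It remains a weight conditionally on the other summands.

**Step 2: Improving the weight.** From the other summands, form $14$ disjoint blocks of size $k=\lfloor(m-3)/14\rfloor$. Let $\bar X_i$ and $\bar\tau_i$ be the averages of $X$ and $\tau(X)$ over block $i$, and put $D_i=I-\bar\tau_i$. For large $C_0$, both $\mathbb ED_iD_i^T$ and $\mathbb ED_i^TD_i$ are at most $(K/k)I\preceq m^{-1/2}I$. Define
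$$W=\sum_{i=1}^{14}D_1\cdots D_{i-1}\bar X_i+D_1\cdots D_{14}W_0.$$
Applying (5) within block $i$ gives
$$\mathbb E[D_1\cdots D_{i-1}\bar X_i\,g(S)]=\mathbb E[D_1\cdots D_{i-1}(I-D_i)\nabla g(S)].$$
The final term of $W$ contributes $\mathbb E[D_1\cdots D_{14}\nabla g(S)]$. The sum telescopes, so $W$ is a weight.

**Step 3: Bounding the weight.** By independence, each of the first $14$ terms has second-moment matrix at most $I/k$. The final term has mean squared length at most $Cd^3m^{-7}\le C/m$. This proves the covariance bound.

For the seminorm bound, condition on $D_1,\dots,D_{i-1}$ and apply Lemma A.1 to $\sqrt k\,\bar X_i$. Then use (4) and $\mathbb E\|D_1\cdots D_{i-1}\|_{\rm op}\le K$. The final term is covered by the second inequality in (4). $\square$

### A.3 Proof of Lemma 3.2

We may assume that the draws $X_1,\dots,X_m$ are isotropic. The law of total covariance gives $\mathbb E\widetilde\Sigma\preceq I$. Put
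$$\Phi=\tfrac12(X_1-X_2)(X_1-X_2)^T-I,\qquad V=X_1+X_2.$$
By exchangeability, $\operatorname{Cov}(X_1,X_2\mid S)=-\widetilde\Sigma/(m-1)$, so $\widetilde\Sigma=\frac{m-1}m(I+\mathbb E[\Phi\mid S])$. It therefore suffices to prove
$$\mathbb E\langle\Phi,g(S)\rangle\le K\sqrt{d/m}\tag{8}$$
for smooth compactly supported matrix-valued $g$ with $\mathbb E\|g(S)\|_F^2=1$.

**Step 1: Approximation by a quadratic.** Let $S'=S-V$ and $H(v)=\mathbb Eg(v+S')$. The left side of (8) equals $\mathbb E\langle\Phi,H(V)\rangle$. Split $S'$ into three independent sums of nearly equal length, with scores $Z_1,Z_2,Z_3$. For $r\le3$, integration by parts gives
$$\nabla^rH(v)=\mathbb E[g(v+S')\otimes Z_1\otimes\cdots\otimes Z_r].$$
By Lemma 3.1, the second-moment operator of $Z_1\otimes\cdots\otimes Z_r$ is at most $(C/m)^rI$. Applying Cauchy–Schwarz to each entry of $g$ yields $\mathbb E\|\nabla^rH(V)\|_F^2\le(C/m)^r$.

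Let
$$q(v)=q_0+(\mathbb E\nabla H(V))[v]+\tfrac12(\mathbb E\nabla^2H(V))[v,v],$$
with $q_0$ chosen so that $\mathbb Eq(V)=\mathbb EH(V)$. Then $H-q$ and its first two derivatives have mean zero. Three applications of (F1) give $\mathbb E\|H(V)-q(V)\|_F^2\le K/m^3$.

**Step 2: Bounding two cumulants.** Expanding the products shows that $\mathbb E\Phi=0$, and that $\mathbb E[\Phi\otimes V]$ and $\mathbb E[\Phi\otimes V\otimes V]$ are the third and fourth cumulant tensors $\mathcal C_3,\mathcal C_4$ of $X=X_1$. For a symmetric tensor $T$ of order $r=2$ or $r=3$, put respectively
$$p_T(x)=T[x,x]-\operatorname{tr}T,\qquad p_T(x)=T[x,x,x]-3\sum_iT[e_i,e_i,x]-\mathbb ET[X,X,X].$$
The derivatives of $p_T$ of orders $0,\dots,r-1$ have mean zero, so (F1) gives $\mathbb Ep_T(X)^2\le K\|T\|_F^2$. By isotropy,
$$|\mathcal C_{r+1}[T]|=|\mathbb E[Xp_T(X)]|\le K\|T\|_F.$$
The map $T\mapsto\mathcal C_{r+1}[T]$ has rank at most $d$, so $\|\mathcal C_{r+1}\|_F\le K\sqrt d$.

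**Step 3: Combining the bounds.** By (F2), $\mathbb E\|\Phi\|_F^2\le Cd^2$. Bounding the linear, quadratic and remainder terms of $H$ in turn gives
$$\mathbb E\langle\Phi,H(V)\rangle\le K\Big(\frac{\sqrt d}{\sqrt m}+\frac{\sqrt d}m+\frac d{m^{3/2}}\Big).$$
Since $m\ge\sqrt d$, this proves (8). $\square$

### A.4 Proof of Lemma 3.3

**Step 1: Comparing marginals.** For $|b|\le1$, we claim that
$$|F_t(b)-\mathbb E(b\cdot X-t)_+|\le C(\eta^2+1-|b|).$$
If $|b|<1/2$, the left side is at most $2$. Otherwise, $t\mapsto\mathbb E(b\cdot X-t)_+$ has second derivative at most $C$ by (F4). The quantity $F_t(b)$ averages this function over a centered shift of variance at most $\eta^2+1-|b|^2$, which proves the claim.

On the unit ball, $|F_t(a)-F_t(b)|\le N_\nu(a-b)$. For general $a,b$, rescaling by $\max\{|a|,|b|\}$ gives the asserted comparison with $N_\nu$ in place of $\|\cdot\|_\nu$. Apply it to $a$ and $b+z'$, use $\mathrm{SL}((b+z')\cdot X,b\cdot X)\le|z'|$, and minimize over $z'$.

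**Step 2: Representing the gradient.** Let $\phi(u)=\mathbb E(u+\eta w)_+$. Then $\phi''$ and $\phi'''$ vanish outside $[-\eta,\eta]$ and are bounded by $C\eta^{-1}$ and $C\eta^{-2}$. Fix $|a|<1$ and $t$, and put
$$Y=a\cdot X+\sqrt{1-|a|^2}\,\zeta-t,\qquad g(x)=\mathbb E[\phi''(Y)\mid X=x].$$
For $f\in L^2(\nu)$, define the matrix $\mathcal Mf=\mathbb E[(\tau-I)f(X)]$. Gaussian integration by parts and (5) give
$$\nabla F_t(a)=\mathbb E[X\phi'(Y)]-a\,\mathbb E\phi''(Y)=(\mathcal Mg)a.\tag{9}$$
Equip $L^2(\nu)$ with the equivalent Hilbert norm $\|f\|_{\mathcal H}^2=\mathbb Ef(X)^2+\|\mathcal Mf\|_F^2$.

**Step 3: Bounding $\|g\|_{\mathcal H}$.** By (F4), $\Pr(|Y|\le\eta)\le C\eta$, so $\mathbb Eg(X)^2\le C/\eta$. Applying (5) to the functions $x_jg(x)$ yields
$$\mathcal Mg=\mathbb E[(XX^T-I)g(X)]-\mathbb E[\tau aX^T\phi'''(Y)].$$
Pair this identity with a matrix $B$ satisfying $\|B\|_F=1$. By (F1), $\operatorname{Var}(X^TBX)\le4\kappa$, so the first term contributes at most $K\eta^{-1/2}$. By Hölder's inequality and (F2), the second contributes at most
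$$C\eta^{-2}\,(\mathbb E\|\tau\|_{\rm op}^4)^{1/4}(\mathbb E|BX|^4)^{1/4}\Pr(|Y|\le\eta)^{1/2}\le K\eta^{-3/2}.$$
Hence $\|g\|_{\mathcal H}\le K\eta^{-3/2}$, uniformly in $a$ and $t$.

**Step 4: Bounding the Gaussian mean.** Let $M_i:\mathcal H\to\mathbb R^d$ send $f$ to the $i$th row of $\mathcal Mf$. By (9) and Step 3,
$$N_\nu(z)\le K\eta^{-3/2}\Big\|\sum_iz_iM_i\Big\|_{\rm op}.$$
For $f\in\mathcal H$ and $|u|=1$,
$$\sum_i|M_if|^2=\|\mathcal Mf\|_F^2\le\|f\|_{\mathcal H}^2,\qquad \sum_i\|M_i^*u\|_{\mathcal H}^2\le\mathbb E|(\tau-I)u|^2\le K.$$
The second bound uses $u\cdot M_if=\mathbb E[((\tau-I)u)_if]$ and $\|f\|_{L^2}\le\|f\|_{\mathcal H}$. All the $M_i$ vanish on $\ker\mathcal M$, which has codimension at most $d^2$. Applying (F7) on its orthogonal complement gives $\mathbb E\|G\|_\nu\le\mathbb EN_\nu(G)\le K\eta^{-3/2}$. $\square$

### A.5 Proof of Lemma 3.4

Condition on $y_0$ and fix $u$. Write $B=B_u$, $a=B^Tv$ and $r=|a|$. Since $B^Ty_0=0$, we have
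$$r=|B^T\xi_0|\le\|B\|_{\rm op}|\xi_0|.\tag{10}$$
The minimizing property of $\widehat a_u$ and the triangle inequality give
$$\|\widehat a_u-a\|_{\nu_u}+\big||\widehat a_u|-r\big|\le2\|B^T\xi_1\|_{\nu_u}+2|\widehat r_u-r|.$$
By Lemma 3.3 and (4),
$$\mathbb E\|B^T\xi_1\|_{\nu_u}\le\|B\|_{\rm op}\big(Kd^{3/16}\lambda+\mathbb E|\xi''|\big).$$

Next, $\widehat r_u^2=(r^2+x+z)_+$, where $x=a\cdot B^T(\xi_1+\xi_2)$ and $z=B^T\xi_1\cdot B^T\xi_2$. Thus $|\widehat r_u-r|\le|x|/r+|z|^{1/2}$, with $0/0=0$. Since $\mathbb Ex^2\le2r^2\|B^T\Gamma B\|_{\rm op}$ and $\mathbb Ez^2=\|B^T\Gamma B\|_F^2$, we obtain
$$\mathbb E|\widehat r_u-r|\le C\|B\|_{\rm op}\|\Gamma\|_F^{1/2}.$$
The error in the conditional mean satisfies $\mathbb E|\xi_1\cdot m_u|\le|m_u|\,\|\Gamma\|_F^{1/2}$.

By Lemma 3.3 and (10), the expected stop-loss distance between the laws of $\widehat W$ and $v\cdot X$ given $U=u$ is therefore at most
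$$C(|m_u|+\|B_u\|_{\rm op})\Big(\|\Gamma\|_F^{1/2}+\mathbb E|\xi''|+Kd^{3/16}\lambda+d^{-1/4}|\xi_0|\Big).$$
The stop-loss distance is jointly convex in the two laws. Since $m_um_u^T+B_uB_u^T=\mathbb E[XX^T\mid U=u]$, the first factor has mean at most $C$ over $U$, by (6). Finally, $\mathbb E|\xi_0|\le(\operatorname{tr}\Gamma)^{1/2}\le d^{1/4}\|\Gamma\|_F^{1/2}$. $\square$

### A.6 Proof of Lemma 3.5

**Step 1: Estimating $J$.** The two factors in $\widehat J$ are independent and unbiased. Their covariances are at most $C(\Sigma_P^{-1}+\Sigma_Q^{-1})/m$ and $(\Sigma_P+\Sigma_Q)/m$. With $\delta=\mu_Q-\mu_P$,
$$\operatorname{Var}\widehat J\le\frac Cm\Big(\Delta^T(\Sigma_P+\Sigma_Q)\Delta+\delta^T(\Sigma_P^{-1}+\Sigma_Q^{-1})\delta\Big)+\frac C{m^2}\operatorname{tr}\big[(\Sigma_P^{-1}+\Sigma_Q^{-1})(\Sigma_P+\Sigma_Q)\big].$$
By Lemma A.3, this is at most $C(1+J)^2/m+Cd/m^2\le C(1+J)^2\varepsilon_n^2$.

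**Step 2: Replacing $\mathbb P$ by $\widehat P$.** Put $v=\widehat\Sigma^{1/2}\Delta$ and $\widetilde b(t)=\mathbb E_\nu\psi(v\cdot X-t)$. The measure $\widehat P$ is the conditional expectation, given $S$, of the empirical measure of its batch. By Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality, the laws of $\Delta\cdot X$ under $\widehat P$ and $\mathbb P$ have expected Kolmogorov distance at most $C/\sqrt m$.

Because $\psi$ is a distribution function, that distance bounds $\sup_t|\widetilde b(t)-b_P(t+\Delta\cdot(\widehat\mu_P-\mu_P))|$. The shift has standard deviation $|\Sigma_P^{1/2}\Delta|/\sqrt m$, while (7) gives $|b_P'|\le C/(1+|\Sigma_P^{1/2}\Delta|)$. Hence
$$\mathbb E\sup_t|\widetilde b(t)-b_P(t)|\le C/\sqrt m.\tag{11}$$

**Step 3: Decomposing the noise.** Given batch $3$, the errors $\xi_j=y_j-v$ are i.i.d. and centered, with some covariance $\Gamma$. They have the form
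$$\xi=T(VZ_Q-Z_P),\qquad T=\widehat\Sigma^{1/2}\Sigma_P^{-1/2}.$$
Here $T^TT=\widetilde\Sigma$, the independent vectors $Z_P,Z_Q$ are as in Lemma 3.1, and $V=V'+V''$ is as in Lemma A.3. Since $\mathbb E\widetilde\Sigma\preceq I$,
$$\mathbb E|\xi|^2\le C(d+J_P^2)/m.\tag{12}$$

Write $T=T'+T''$, where $T''$ carries the singular values above $2d^{1/32}$. Each such singular value $\sigma$ satisfies $(\sigma^2-1)^2\ge d^{1/16}\sigma^2$. By Lemma 3.2, $\mathbb E\|T''\|_F^2\le Kd^{15/16}/m\le C\sqrt d$. Set
$$\xi'=T'(V'Z_Q-Z_P),\qquad \xi''=T''(V'Z_Q-Z_P)+TV''Z_Q.$$
By Lemma 3.1 and (4), the hypothesis of Lemma 3.4 holds conditionally with $\lambda=Kd^{1/32}/\sqrt m$. Moreover,
$$\mathbb E|\xi''|^2\le\frac Cm\big(\mathbb E\|T''\|_F^2+\|V''\|_F^2\big)\le\frac{C(\sqrt d+J_P^2)}m.$$
The conditional covariance of $\xi'$ is at most $(C/m)TT^T$, and $\mathbb E\|\widetilde\Sigma\|_F\le C\sqrt d$ by Lemma 3.2. Consequently,
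$$\mathbb E\|\Gamma\|_F\le\frac Cm\,\mathbb E\|\widetilde\Sigma\|_F+2\,\mathbb E|\xi''|^2\le\frac{C(\sqrt d+J_P^2)}m.$$
Since $Kd^{3/16+1/32}\le Cd^{1/4}$, Lemma 3.4 gives
$$\mathbb E\,\mathrm{SL}(\widehat W,v\cdot X)\le C(d^{1/4}+J_P)/\sqrt m.\tag{13}$$

**Step 4: Treating the two ranges of $t$.** Put $t_1=\max\{t_0,d^{1/4}\}$, so that $J_P\le2t_1+(J_P-2t_0)_+$.

The range $t_0\le t\le d^{1/4}$ is nonempty only if $t_1=d^{1/4}$. On this range, the identity $\psi(l)=\int_{-\infty}^0e^s(l-s)_+\,ds-l_+$ gives $|\widehat b_P-\widetilde b|\le2\,\mathrm{SL}(\widehat W,v\cdot X)$, to which (13) applies.

On the remaining range, $t\ge t_1$. Integrating (7) along the segment from $v$ to $y_0$ gives $|\widehat b_P-\widetilde b|\le C|\xi_0|/t_1$. By (12), this has mean at most $C(\sqrt d+J_P)/(t_1\sqrt m)$.

Both bounds are at most $C\varepsilon_n(1+(J_P-2t_0)_+)$. Adding (11) proves the claim for $P$, and the claim for $Q$ is symmetric. $\square$

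## B Proof of Theorems

### B.1 Proof of Theorem 2.1

**Step 1: A spherical prior.** After an affine change of variables and a shift of the parameter, we may assume that $\mathbb P=P_0$ is isotropic with density $h$. By (F4), $\Theta$ contains a ball of universal radius on which
$$u^T\nabla^2A(\theta)u\le\mathbb E_{\mathbb P}[(u\cdot X)^2e^{\theta\cdot X}]\le C|u|^2.$$
Let $\rho$ be at most a small universal constant, and let $|\theta|=\rho$. Then $\mathrm{KL}(P_\theta\|P_0)\le C\rho^2$. By (F4), $L=\theta\cdot X-A(\theta)$ satisfies $\mathbb P(|L|\ge c\rho)\ge1/2$. Hence
$$\mathrm{TV}(P_0,P_\theta)=\tfrac12\,\mathbb E_{\mathbb P}|e^L-1|\ge c\rho.\tag{14}$$

Let $\theta,\theta'$ be independent and uniform on the sphere of radius $\rho$. By concentration on the sphere, every $\ell$-Lipschitz function $g$ of $(\theta,\theta')$ satisfies
$$\log\mathbb Ee^{s(g-\mathbb Eg)}\le Cs^2\ell^2\rho^2/d\qquad(s\in\mathbb R).\tag{15}$$
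Put $\Phi=A(\theta+\theta')-A(\theta)-A(\theta')$ and $\bar p(x)=\mathbb E_\theta e^{\theta\cdot x-A(\theta)}$. Both $\Phi$ and $e^\Phi$ are $C\rho$-Lipschitz. The variable $\theta\cdot\theta'$ is centered with variance $\rho^4/d$. By (F1), Cauchy–Schwarz and (15),
$$\mathbb E\Phi\le\mathbb Ee^\Phi-1=\operatorname{Var}_{\mathbb P}\bar p\le\kappa\,\mathbb E_{\mathbb P}|\nabla\bar p|^2=\kappa\operatorname{Cov}(\theta\cdot\theta',e^\Phi)\le C\kappa\rho^4/d.\tag{16}$$

**Step 2: Bounding the accuracy.** We use the information argument of [26]. For a fixed classifier $f$, the function
$$g_f(\theta)=1-2R(f)=P_\theta(f=0)-P_0(f=0)$$
is $C$-Lipschitz, since its gradient is $\operatorname{Cov}_{P_\theta}(X,\mathbf 1\{f(X)=0\})$. Its prior mean is at most $(\operatorname{Var}_{\mathbb P}\bar p)^{1/2}\le C\rho^2\sqrt{\kappa/d}$. The mutual information between $\theta$ and the data is at most $Cn\rho^2$. The Donsker–Varadhan inequality and (15) therefore give
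$$\mathbb Eg_{\widehat f}(\theta)\le C\rho^2\sqrt{\kappa/d}+\inf_{s>0}\Big\{\frac{Cn\rho^2}s+\frac{Cs\rho^2}d\Big\}\le C\rho^2\sqrt{\frac{n+\kappa}d}.$$
Taking $\rho$ constant proves the second assertion. For the first, take $\rho=c_1\min\{1,\sqrt{d/n}\}$. Since $\kappa\le Cd$, the last display is at most half of the bound in (14) when $c_1$ is small. $\square$

### B.2 Proof of Theorem 3.6

**Step 1: Upper bound.** If $m<4C_0\sqrt d$, then $\varepsilon_n\ge c$ and the claim is trivial. Otherwise, since $t^\star+s^\star=J$, we may assume by symmetry that $s^\star\ge J/2$. By Lemma 3.5 and Markov's inequality, the event $\mathcal E=\{|\widehat J-J|\le(1+J)/4\}$ fails with probability at most $C\varepsilon_n$. The loss is always at most one.

Put $s'=\widehat J-t^\star$ and $s_0=s^\star/2-1/4$, so that $s'\ge s_0$ on $\mathcal E$. Let
$$e_P=\sup_{t\ge t^\star}|\widehat b_P(t)-b_P(t)|,\qquad e_Q=\sup_{s\ge s_0}|\widehat b_Q(s)-b_Q(s)|.$$
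On $\mathcal E$, we claim that
$$|\widehat R_\pi-R_\pi|\le\pi e_P+(1-\pi)e_Q+|b_Q(s')-b_Q(s^\star)|.\tag{17}$$
To bound $\widehat R_\pi$ from below, take $t=t^\star$ in its definition and use (1). To bound it from above, consider two cases.

- If $t\ge t^\star$, then $\pi\widehat b_P(t)\le\pi b_P(t^\star)+\pi e_P$.
- If $t<t^\star$, then $\widehat J-t>s'$, so $(1-\pi)\widehat b_Q(\widehat J-t)\le(1-\pi)(b_Q(s')+e_Q)$.

Together with (1), these prove (17).

We have $J_P-2t^\star\le-2\beta$ and $J_Q-2s_0=\beta+1/2$. Also $\pi(-\beta)_+\le1$ and $(1-\pi)\beta_+\le1$. By Lemma 3.5, the first two terms in (17) have mean at most $C\varepsilon_n$.

On $\mathcal E$, both $s'$ and $s^\star$ are at least $(J-1)/4$. By (7), the last term in (17) is at most $C|\widehat J-J|/(1+J)$, whose mean is also at most $C\varepsilon_n$.

**Step 2: Lower bound.** We apply Ingster's second-moment method to the prior of Appendix B.1, with $\rho=c_1\min\{1,\varepsilon_n\}$. Then $n\rho^2\le c_1^2\sqrt d$. By (15), (16) and $\kappa\le C\sqrt d$,
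$$1+\chi^2\big(\mathbb E_\theta P_\theta^{\otimes n}\,\big\|\,P_0^{\otimes n}\big)=\mathbb Ee^{n\Phi}\le\exp\Big(\frac{Cn\kappa\rho^4}d+\frac{Cn^2\rho^4}d\Big)\le e^{Cc_1^4}\le2$$
for small $c_1$. The sample from $\mathbb P$ has the same law under both hypotheses, so the two laws of the data are within TV distance $1/2$.

The estimand equals zero under the first hypothesis and, by (14), is at least $c\rho$ throughout the support of the second. Le Cam's inequality shows that every estimator has worst-case risk at least $c\rho$. $\square$

### B.3 Proof of Theorem 3.7

Both $R_\pi$ and $\widehat R_\pi$ lie in $[0,\min\{\pi,1-\pi\}]$. By Theorem 3.6, $\mathbb E|\widehat R_\pi-R_\pi|\le\min\{\pi,1-\pi,C\varepsilon_n\}$. Integrating against $\gamma_f$ gives the bound, and dominated convergence gives the limit. $\square$
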